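# Likelihood asymptotics without Fisher information for compact analytic copula and Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov chains on a cube whose transition density is real-analytic, up to the boundary, in the states and in a parameter that ranges over a compact subanalytic set. Independent samples are included. The density may vanish, the Fisher information may be infinite or singular, and the parameter need not be identifiable. We prove that, at every fixed parameter value, the likelihood ratio statistic of a true compact subanalytic hypothesis converges in distribution. For linear models with a convex parameter set, we also find the limit law of the maximum likelihood estimator and show that its rate is optimal. In suitable coordinates the normalizing factors are $(n\log^m n)^{1/\alpha}$ with rational $\alpha\in(1,2]$, and the limit maximizes a product of Gaussian and Poisson likelihoods. We compute the exponents for the sine and Legendre perturbations of the independence copula with any finite number of terms, and the limit at a corner of the sine-cosine family.

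## 1 Introduction

Longla (2023) constructed copula densities of the form
$$c_\lambda(u,v)=1+\sum_{k=1}^s\lambda_k\varphi_k(u)\varphi_k(v),\tag{1}$$
where the $\varphi_k$ are centered orthonormal trigonometric functions or polynomials. Longla and Hamadou (2023) studied inference for the Markov chains that these copulas generate. They compared moment estimators with the maximum likelihood estimator (MLE), whose asymptotic normality at interior points they obtained from Billingsley (1961).

The range of $\lambda$ is limited by the condition $c_\lambda\ge0$, and the strongest dependence in a family is reached on the boundary of this range. There the density has zeros, and the Fisher information can be infinite. This happens on two of the four sides of the square over which Longla and Hamadou maximize the sine likelihood.

The classical theory of boundary points assumes finite, nonsingular information. See Chernoff (1954) and Self and Liang (1987), and Drton (2009) for semialgebraic hypotheses. Liu and Shao (2003) and Watanabe (2009) allow loss of identifiability, but impose square integrability conditions on likelihood ratios or scores. The use of resolution of singularities in likelihood theory is due to Watanabe.

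Infinite information has been studied under explicit assumptions on the singularity. Woodroofe (1972), Ibragimov and Has'minskii (1981) and Smith (1985) treat scalar observations whose density behaves like a given power at a point. Janssen, Milbrodt and Strasser (1985) develop the abstract theory of Gaussian and Poisson limit experiments. The closest earlier work that we know is Battey, McCullagh and Xiang (2024). It concerns one mixture weight and independent data, with a score in a stable domain of attraction.

This paper shows that analyticity and compactness can replace all assumptions on the score, for any number of parameters and any zero set. Some restriction of this kind is needed: Hartigan (1985) showed that the likelihood ratio statistic diverges in a normal mixture with unbounded location.

### 1.1 Definitions and comments

Let $I=[0,1]^d$. An *analytic model* consists of a compact subanalytic set $\Theta\subset\mathbb R^s$ and a function $p_\theta(u,v)$, real-analytic on a neighborhood of $\Theta\times I^2$, such that $p_\theta(u,\cdot)$ is a probability density on $I$ for all $\theta\in\Theta$ and $u\in I$. Compact sets defined by finitely many analytic inequalities are subanalytic.

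We observe a chain $U_0,\dots,U_n$ with transition density $p=p_{\theta_0}$. The variable $U_0$ has a density that does not depend on the parameter. Put $X_i=(U_{i-1},U_i)$ and $L_n(\theta)=\prod_{i=1}^np_\theta(X_i)$, and let $\hat\theta_n$ maximize $L_n$ over $\Theta$. Independent sampling is the case where $p_\theta$ does not depend on $u$.

The chain has a unique invariant density $\varrho$ (Lemma 1), which equals $1$ for copulas. The symbols $\mathbb P_*$ and $\mathbb E_*$ refer to the density $\varrho(u)p(u,v)$ on $I^2$. Define
$$\kappa(x)=\min(x^2,|x|),\qquad \Phi(g)=\mathbb E_*\kappa(g/p),\qquad H^2(\theta)=\mathbb E_*\big(\sqrt{p_\theta/p}-1\big)^2 .$$
Then $H^2(\theta)\le\Phi(p_\theta-p)$. We say that $g$ has *type* $(\alpha,m)$ if
$$\Phi(tg)\asymp t^\alpha\log^m(1/t)\quad\text{as }t\downarrow0 .$$
Its *scale* is then $r_n=(n\log^mn)^{-1/\alpha}$, so that $n\Phi(r_ng)\asymp1$. The Fisher information $\mathbb E_*(g/p)^2$ in a nonzero direction $g$ is finite exactly when the type is $(2,0)$.

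A model is *linear* if $p_\theta=p+(\theta-\theta_0)\cdot g$, where $g_1,\dots,g_s$ are analytic, linearly independent, and satisfy $\int g_j(u,v)\,dv=0$. A basis of their span is *adapted* if every nonzero combination of basis elements of one type has that same type.

Let $\Gamma$ be a positive semidefinite matrix, and let $\nu$ be a measure on $\mathbb R^l\setminus\{0\}$ with $\int\kappa(|y|)\,d\nu<\infty$. Let $\mathcal P$ be a Poisson process with intensity $\nu$. Let $\Delta$ be the sum of $\int y\,(\mathcal P-\nu)(dy)$ and an independent $N(0,\Gamma)$ vector. The *Gaussian–Poisson likelihood* with characteristics $(\Gamma,\nu)$ is
$$Z(h)=\exp\Big(h\cdot\Delta-\tfrac12h'\Gamma h\Big)\prod_{y\in\mathcal P}(1+h\cdot y)_+\,e^{-h\cdot y}.\tag{2}$$
It is continuous and log-concave on $\mathbb R^l$.

For sets, $T_n\to T$ means that each point of $T$ is a limit of points $h_n\in T_n$, and that all limit points of such sequences lie in $T$.

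### 1.2 Structure of the paper and main results

Section 2 recalls the three copula families. Section 3 states the main results: Theorem 3.1 on likelihood ratios in analytic models, and Theorem 3.2 on the MLE in linear models. Section 4 applies them to the three families, and Section 5 discusses their limits. All proofs are in the appendix. The key step is Lemma 2, which reduces the size of an analytic perturbation to finitely many Taylor coefficients, uniformly in the parameter.

## 2 Copula families of interest

Each family below is a linear model. Its largest parameter set, $\{\lambda:c_\lambda\ge0\}$, is compact, convex and subanalytic. The positivity criteria come from classical product formulas; see Bochner (1954).

**Sine copulas.** Here $\varphi_k(u)=\sqrt2\cos k\pi u$. With $f(t)=1+2\sum_k\lambda_k\cos kt$,
$$c_\lambda(u,v)=\tfrac12 f(\pi(u-v))+\tfrac12 f(\pi(u+v)).\tag{3}$$
Taking $v=0$ shows that $c_\lambda\ge0$ if and only if $f\ge0$.

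**Legendre copulas.** Here $\varphi_k(u)=\sqrt{2k+1}\,P_k(2u-1)$. Put $x=2u-1$, $y=2v-1$ and $f=1+\sum_k(2k+1)\lambda_kP_k$. Then
$$c_\lambda(u,v)=\frac1\pi\int_0^\pi f\Big(xy+\sqrt{(1-x^2)(1-y^2)}\cos t\Big)\,dt.\tag{4}$$
Thus $c_\lambda\ge0$ if and only if $f\ge0$ on $[-1,1]$.

**Sine-cosine copulas.** With one harmonic, $\xi=2\pi(u-v)$ and $\eta=2\pi(u+v)$, the density is
$$c_{\lambda,\mu}(u,v)=1+\lambda(\cos\xi+\cos\eta)+\mu(\cos\xi-\cos\eta).\tag{5}$$
It is nonnegative if and only if $(\lambda,\mu)\in[-\frac12,\frac12]^2$.

## 3 Testing and parameter estimation

The first result needs no assumption on positivity, information or identifiability.

**Theorem 3.1.** *Consider an analytic model, any $\theta_0\in\Theta$, and any compact subanalytic $\Theta'\subset\Theta$ containing $\theta_0$. Under $\theta_0$, the statistic*
$$W_n=2\log\frac{\max_{\Theta}L_n}{\max_{\Theta'}L_n}$$
*converges in distribution to a finite random variable, whose law does not depend on the density of $U_0$. Moreover, $nH^2(\hat\theta_n)=O_P(1)$.*

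The proof expresses the limit through two suprema of a continuous random field, whose finite-dimensional laws come from (2). The theorem covers families (1) in which the $\varphi_k$ depend analytically on further parameters. It also covers analytic perturbations of any copula with an analytic density. Longla and Hamadou (2023) name parametrized bases and other base copulas as directions for further work.

**Remark 1.** The null limit can be estimated without locating any singularity, by the subsampling method of Politis and Romano (1994). Compute the statistic on consecutive blocks of $b$ transitions, where $b\to\infty$ and $b/n\to0$, and average a bounded continuous function of these values. By Theorem 3.1 and the geometric mixing in Lemma 1, the mean of this average converges to the expectation under the limit law, and its variance is $O(b/n)$.

For linear models the limit has a more explicit structure.

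**Theorem 3.2.** *Consider a linear analytic model and any $\theta_0\in\Theta$.*

1. *Every nonzero element of the span of $g_1,\dots,g_s$ has a type $(\alpha,m)$, with $\alpha\in(1,2]$ rational and $m\in\{0,\dots,2d\}$. An adapted basis exists.*

2. *Write the model in an adapted basis, with types $(\alpha_j,m_j)$ and scales $r_{nj}$. Put $A_n=\operatorname{diag}(r_{nj})$ and $B=\operatorname{diag}(1/\alpha_j)$. The local likelihood ratio*
$$Z_n(h)=\prod_{i=1}^n\Big(1+\frac{h\cdot A_ng(X_i)}{p(X_i)}\Big)_+$$
*converges in distribution, uniformly on compact sets, to a Gaussian–Poisson likelihood $Z$. Here $\nu$ is the vague limit of $n\mathbb P_*(A_ng/p\in\cdot)$, and*
$$h'\Gamma h+\int\kappa(h\cdot y)\,d\nu=\lim_n n\Phi(h\cdot A_ng).\tag{6}$$

3. *The matrix $\Gamma$ is positive definite on the coordinates with $\alpha_j=2$ and zero elsewhere. The support of $\nu$ spans exactly the remaining coordinates. For $t>0$, the image of $\nu$ under $t^B$ is $t\nu$.*

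4. *If $\Theta$ is convex, then $T_n=A_n^{-1}(\Theta-\theta_0)$ converges to a closed convex set $T$. Almost surely $Z$ has a unique maximizer $\hat h$ on $T$, and*
$$A_n^{-1}(\hat\theta_n-\theta_0)\Rightarrow\hat h .$$

By part 3, the limit $\Delta$ of the normalized score is operator-stable in the sense of Sharpe (1969). The set $T$ replaces Chernoff's tangent cone.

The constraints may force a coordinate to vanish on $T$. That coordinate is then estimated faster than its scale. The next result gives the optimal rate in this case too.

**Proposition 3.3.** *In the setting of Theorem 3.2, let $\Theta$ be convex.*

1. *Let $a\cdot\theta$ be nonconstant on $\Theta$. Let $\omega_n=\max\{|a\cdot A_nh|:h\in T_n,\ |h|\le1\}$, attained at $h_n$. Then $a\cdot(\hat\theta_n-\theta_0)=O_P(\omega_n)$. No estimator of $a\cdot\theta$ has error $o_P(\omega_n)$ under both $\theta_0$ and $\theta_0+A_nh_n$. For the $j$th coordinate, $\omega_n\asymp r_{nj}$ whenever $T$ contains a point with $h_j\ne0$.*

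2. *If $s=1$ and $\theta_0$ is an endpoint of a nondegenerate interval $\Theta$, then $P(\hat\theta_n=\theta_0)\to1/\alpha_1$.*

The value $1/\alpha_1$, which replaces Chernoff's $1/2$, was found for independent mixture data by Battey, McCullagh and Xiang (2024).

## 4 Boundary study for the three examples

We say that a direction has *index* $\gamma\in(1,\infty]$ if its type is $(\gamma,0)$ when $\gamma<2$, is $(2,1)$ when $\gamma=2$, and is $(2,0)$ when $\gamma>2$.

In the sine and Legendre families, a direction changes $f$ by a multiple of a nonzero function $q$. At a zero $a$ of $f$, let $k_a$ and $j_a\ge0$ be the orders of vanishing of $f$ and $q$. Put $k^*=\max_ak_a$.

**Proposition 4.1.** *Let $s$ be arbitrary, and let $f\ge0$ have a zero. The direction $q$ has index*
$$\gamma=\min_a\frac{k_a+1+k_a/k^*}{(k_a-j_a)_+}\quad\text{(sine)},\qquad \gamma=\min_a\frac{k_a+2+\mathbf 1_{\{|a|<1\}}}{(k_a-j_a)_+}\quad\text{(Legendre)}.$$

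Take $q=1-f$. The first formula shows that every boundary point of the largest sine parameter set has infinite information in some direction. The second shows that, in the two-term Legendre family, this happens only at $\lambda=(\pm\frac12,\frac1{10})$, where $f=\frac34(1\pm x)^2$.

**Proposition 4.2.** *In this statement, hats denote maximum likelihood estimators.*

1. *Take the sine family on $\Theta=\{|\lambda_1|+|\lambda_2|\le\frac12\}$. If $\lambda_1>0>\lambda_2$ and $\lambda_1-\lambda_2=\frac12$, then*
$$\sqrt{n\log n}\,\big(\tfrac12-\hat\lambda_1+\hat\lambda_2\big)\Rightarrow\max\Big\{0,\ N\big(0,\tfrac\pi2(1-6\lambda_2)\big)\Big\}.$$
*For the simple null hypothesis, $W_n$ converges to the equal mixture of $\chi_1^2$ and $\chi^2_2$.*

2. *For even $k\ge0$, let $c^{[k]}$ be the sine copula density with $f\propto\cos^kt$. Given integers $N<M<2N$, put $k=2M-2$ and $j=k-2N$. In the model $(1-\theta)c^{[k]}+\theta c^{[j]}$, $0\le\theta\le1$, the optimal error at $\theta_0=0$ has order $n^{-N/M}$. The MLE attains it, and $P(\hat\theta_n=0)\to N/M$.*

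3. *Take the family (5) on $[-\frac12,\frac12]^2$, at $\lambda=\mu=\frac12$. Then $n^{2/3}(\hat\lambda-\frac12,\hat\mu-\frac12)$ converges in distribution to the maximizer of (2) on $(-\infty,0]^2$. Here $\Gamma=0$, and $\nu$ is the image of $x^2\,dx\,d\eta/(8\pi^2)$ on $\mathbb R\times[0,2\pi]$ under*
$$(x,\eta)\mapsto-2x^{-2}(1-\cos\eta,\ 1+\cos\eta).$$

By part 2, every rational exponent between $1/2$ and $1$ occurs among sine copulas.

In part 3, the sum of the two moment estimators of Longla and Hamadou is the average of the independent, nonconstant variables $2\cos2\pi(U_i-U_{i-1})$. Its error has exact order $n^{-1/2}$, so the MLE improves on it by a factor $n^{1/6}$.

## 5 Conclusions and remarks

In a compact analytic model, likelihood ratio statistics have limit laws at every parameter value. In linear models with convex parameter sets, the MLE keeps the optimal rate on the boundary, although its limit may involve a Poisson process.

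The limit theorems hold at each fixed $\theta_0$, and we do not claim uniformity in $\theta_0$. For copulas the marginal distribution is assumed known. Analyticity on the closed square excludes unbounded densities, such as those of the Gaussian and Clayton copulas. For nonlinear models we obtain the Hellinger rate of the MLE, but not its limit law.

## 6 Appendix of proofs

We use two published tools.

**(R) Resolution of singularities** (Hironaka 1964; see Watanabe 2009, Chapter 2). Take finitely many analytic functions, none identically zero near a given point. Some neighborhood of the point is the image of an analytic manifold under a proper analytic map $\Psi$, which is an isomorphism off the zeros of these functions. Each point of the manifold is the origin of coordinates in which the functions composed with $\Psi$, and the Jacobian of $\Psi$, are monomials times nonvanishing analytic functions.

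**(O) O-minimality.** "Definable" refers to the structure $\mathbb R_{\mathrm{an,exp}}$, which contains the compact subanalytic sets and the logarithm. This structure is o-minimal (van den Dries and Miller 1994). Hence a definable function of one variable has a limit in $[-\infty,\infty]$ at infinity, and a definable family of nonempty sets has a definable selection (van den Dries 1998). If $F(\zeta,z)$ is bounded and globally subanalytic, then $\zeta\mapsto\int_{I^2}F(\zeta,z)\,dz$ is definable (Comte, Lion and Rolin 2000; Cluckers and Miller 2011).

In deterministic expressions we let $n$ be real. We use freely that $\kappa(x+y)\le4\kappa(x)+4\kappa(y)$, and that $M\kappa(x)\le\kappa(Mx)\le M^2\kappa(x)$ for $M\ge1$.

### 6.1 Four lemmas

**Lemma 1.** *The chain is uniformly geometrically ergodic, and $\varrho$ is analytic near $I$. For every bounded function $b$,*
$$E\Big|\sum_{i<n}b(U_i)-n\int b\varrho\Big|^2\le C\|b\|_\infty\Big(n\int|b|\varrho+\|b\|_\infty\Big).$$

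*Proof.* Each $p(u,\cdot)$ is analytic and nonzero, hence positive almost everywhere. By compactness,
$$\delta=\max_{u,u'}\tfrac12\int|p(u,v)-p(u',v)|\,dv<1 .$$
The kernel therefore contracts total variation by the factor $\delta$. Its unique invariant law has the density $\varrho(v)=\int\varrho(u)p(u,v)\,du$, which is analytic.

Let $\bar b=b-\int b\varrho$. Then $|E(\bar b(U_{i+j})\mid U_i)|\le C\delta^j\|b\|_\infty$ and $E|\bar b(U_i)|\le2\int|b|\varrho+C\delta^i\|b\|_\infty$. Expanding the square gives the bound. ∎

Write $g_\theta=p_\theta-p$. The Noetherian argument in the next proof is familiar from Denef and van den Dries (1988) and Françoise and Yomdin (1997).

**Lemma 2.** *Each point of $\Theta$ is the center of a closed cube $O$ with the following property. There are finitely many bounded Borel functions $\psi_\beta\ge0$ on $I^2$, functions $a_\beta$ analytic near $O$, and Borel functions $\sigma_\beta$ on $O\times I^2$ whose $\theta$-derivatives of each order are bounded, such that:*

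1. *for $z$ outside a fixed null set, $g_\theta(z)=\sum_\beta a_\beta(\theta)\sigma_\beta(\theta,z)\psi_\beta(z)$ for all $\theta\in O$;*
2. *each $\psi_\beta$ has a type $(\alpha_\beta,m_\beta)$, with $\alpha_\beta\in(1,2]$ rational and $m_\beta\in\{0,\dots,2d\}$;*
3. *$\Phi(tg_\theta)\asymp\sum_\beta\Phi(t\,a_\beta(\theta)\psi_\beta)$, uniformly in $\theta\in O$ and $t>0$.*

*If $g_\theta$ is linear in $\theta$, so are the $a_\beta$.*

*Proof.* **Construction.** Put $D=2d$. At each point of $I^2$, apply (R) to $p$, $\varrho$ and the functions $z_j$, $1-z_j$. In a chart centered at a point of the manifold, and for $\theta$ near the given point of $\Theta$, expand
$$g_\theta(\Psi(x))=\sum_{\beta\in\mathbb N^D}a_\beta(\theta)x^\beta .$$

The local ring of convergent power series in $(\theta,x)$ is Noetherian. So the ideal $J$ generated by all the terms $a_\beta x^\beta$ is generated by those with $\beta$ in a finite set $F$. The series lies in $J+\mathfrak m^k$ for every $k$, where $\mathfrak m$ is the maximal ideal. By Krull's intersection theorem it lies in $J$. Thus
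$$g_\theta(\Psi(x))=\sum_{\beta\in F}a_\beta(\theta)\,x^\beta\,\tilde\sigma_\beta(\theta,x).\tag{7}$$
After rescaling $x$, we may assume that the $\tilde\sigma_\beta$ are holomorphic and bounded for $|x_j|<2$ and $\theta$ in a complex neighborhood of the given point. We may also assume that the monomial forms in (R) hold on $[-1,1]^D$.

The functions $z_j$ and $1-z_j$ have constant sign on each open orthant of a chart. Each orthant is therefore mapped into $I^2$ or into its complement. By properness and compactness, finitely many orthants of the first kind cover $I^2$ up to a null set. Choose $O$ so small that (7) holds for all of them.

After reflections, each of these orthants is $(0,1]^D$, and $\Psi$ is injective on it. There
$$p\circ\Psi\asymp x^b,\qquad d\mathbb P_*\asymp x^w\prod_j\frac{dx_j}{x_j},\tag{8}$$
with integer vectors satisfying $w_j\ge b_j+1$.

For each orthant and each $\beta\in F$, set $\psi_\beta(\Psi(x))=x^\beta$, and set $\psi_\beta=0$ off the image. On the image, let $\sigma_\beta$ be $\tilde\sigma_\beta$ divided by the number of images containing the point, and let it be $0$ elsewhere. From now on the index $\beta$ also records the orthant. This gives part 1 and the last assertion.

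**Part 2.** Substitute $x_j=e^{-\xi_j}$ and $t=e^{-L}$, and put $b'=b-\beta$. By (8),
$$\Phi(t\psi_\beta)\asymp\int_{\xi\ge0}e^{-LV(\xi/L)}\,d\xi,\qquad V(\xi)=\max\{2+(w-2b')\cdot\xi,\ 1+(w-b')\cdot\xi\}.$$
All entries of $w-b'$ are positive, and $V(0)=2$. So $V$ has a minimum $\alpha\in(1,2]$ on the orthant, attained on a compact polytope $\mathcal M$. This minimum is rational, because it is the value of a linear program with integer data.

Since $V$ is convex and piecewise linear, $V-\alpha\asymp\operatorname{dist}(\cdot,\mathcal M)$ on the orthant. For $L,R\ge1$, the points of the orthant within distance $R$ of $L\mathcal M$ have volume between $C^{-1}L^{\dim\mathcal M}$ and $CR^DL^{\dim\mathcal M}$. The integral is therefore of order $e^{-\alpha L}L^{\dim\mathcal M}$.

**Part 3.** The upper bound follows from part 1. For the lower bound, cut an orthant into dyadic boxes $\prod_j(\delta_j/2,\delta_j]$. Fix $\theta$ and a box. Put $\mu=\max_{\beta\in F}|a_\beta(\theta)|\delta^\beta$, and suppose $\mu>0$.

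By (7), the function
$$G(\zeta)=\mu^{-1}g_\theta\big(\Psi(\delta_1\zeta_1,\dots,\delta_D\zeta_D)\big)$$
is holomorphic for $|\zeta_j|<2$. It is bounded there by a constant independent of $\theta$ and the box. One of its Taylor coefficients with index in $F$ has modulus one.

By Montel's theorem, the functions with these properties form a compact family that does not contain zero. Hence there is $\varepsilon>0$ such that each of them satisfies $|G|\ge\varepsilon$ on a subset of $[\frac12,1]^D$ of volume at least $\varepsilon$. Otherwise some limit would vanish on this real cube, and so identically.

On the box, $|a_\beta|x^\beta\le\mu$, and both densities in (8) vary only by bounded factors. So the contribution of the box to $\Phi(ta_\beta\psi_\beta)$ is at most a constant times its contribution to $\Phi(tg_\theta)$. Summing over boxes and orthants proves part 3. ∎

Cover $\Theta$ by finitely many such cubes and pool their functions $\psi_\beta$. Let $r_{n\beta}$ be the scale of $\psi_\beta$, and fix $\alpha_0$ with $1<\alpha_0<\min_\beta\alpha_\beta$. By part 2,
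$$\Phi(t\psi_\beta/M)\le CM^{-\alpha_0}\Phi(t\psi_\beta)\qquad(M\ge1,\ t\text{ in a bounded set}).\tag{9}$$
Thus the envelope $e_n=\sum_\beta r_{n\beta}\psi_\beta/p$ satisfies
$$\|pe_n\|_\infty\to0,\qquad n\mathbb E_*\kappa(e_n/M)\le CM^{-\alpha_0},\qquad\sum_{i\le n}E\kappa(e_n(X_i))\le C.\tag{10}$$
The last bound uses Lemma 1. It implies $\sum_ie_n(X_i)^2=O_P(1)$.

On each cube, put $h_n(\theta)=(a_\beta(\theta)/r_{n\beta})_\beta$. By part 1,
$$|g_\theta|\le C\,|h_n(\theta)|\,pe_n\quad\text{almost everywhere}.\tag{11}$$

**Lemma 3.** *Let $K$ be compact subanalytic, let $G$ be $\mathbb R^l$-valued and analytic near $K\times I^2$, and let $\zeta_n\in K$ be definable in $n$. Suppose that $G_n=G(\zeta_n,\cdot)$ satisfies $\int G_n(u,v)\,dv=0$ and $|G_n|\le Cpe_n$ almost everywhere. Then there are characteristics $(\Gamma,\nu)$ such that*
$$n\mathbb E_*f(G_n/p)\to\operatorname{tr}(Q\Gamma)+\int f\,d\nu\tag{12}$$
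*for every continuous $f$ with $|f(y)|\le C\kappa(|y|)$ and $f(y)=y'Qy+o(|y|^2)$ at zero.*

*Moreover, with $y_{ni}=G_n(X_i)/p(X_i)$, we have $\sum_iy_{ni}\Rightarrow\Delta$, and $\prod_i(1+h\cdot y_{ni})_+$ converges in distribution to (2), uniformly on compact sets.*

*Proof.* **The characteristics.** Let $\nu_n=n\mathbb P_*(G_n/p\in\cdot)$. By (10),
$$\int\kappa(|y|)\,d\nu_n\le C,\qquad\int_{|y|>M}|y|\,d\nu_n\le CM^{1-\alpha_0}.\tag{13}$$
Let $f$ be semialgebraic with $|f|\le C\kappa(|y|)$. The function $\varrho pf(G/p)$, set to zero where $p=0$, is bounded and globally subanalytic. By (O), $\int f\,d\nu_n$ is definable in $n$. It is also bounded, so it converges.

Piecewise linear test functions now show that $\nu_n$ has a vague limit $\nu$ on $\mathbb R^l\setminus\{0\}$. Define
$$\Gamma=\lim_n\int\frac{yy'}{1+|y|}\,d\nu_n-\int\frac{yy'}{1+|y|}\,d\nu .$$
By Fatou's lemma, $\nu$ satisfies (13) and $\Gamma$ is positive semidefinite.

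For $f$ as in the statement, $f(y)-y'Qy/(1+|y|)$ is $o(|y|^2)$ at zero and $O(|y|)$ at infinity. By vague convergence and (13), its $\nu_n$-integral converges to its $\nu$-integral. This proves (12).

**The sums.** We use the principle of conditioning (Jakubowski 1986). Let $f(y)=t\cdot y+y'Qy+k(y)$, where $k$ is continuous with compact support away from zero. Put $F(y)=e^{\mathrm if(y)}-1-\mathrm i\,t\cdot y$ and $b_n(u)=E(F(y_{n1})\mid U_0=u)$. The $y_{ni}$ are martingale differences, so
$$E(e^{\mathrm if(y_{ni})}\mid U_0,\dots,U_{i-1})=1+b_n(U_{i-1}).$$
By (10), $\|b_n\|_\infty\to0$ and $n\int|b_n|\varrho\le C$. Lemma 1 and (12) give
$$\prod_i(1+b_n(U_{i-1}))\to e^{\chi}\ \text{ in probability},\qquad\chi=\mathrm i\operatorname{tr}(Q\Gamma)-\tfrac12t'\Gamma t+\int F\,d\nu .$$

Stop the martingale $\prod_{i\le j}e^{\mathrm if(y_{ni})}/(1+b_n(U_{i-1}))$ just before the predictable sum $\sum_i|b_n(U_{i-1})|$ exceeds $C+1$. The stopped martingale is uniformly bounded and has mean one. By Lemma 1, the probability of stopping before time $n$ tends to zero. Hence $E\exp(\mathrm i\sum_if(y_{ni}))\to e^\chi$.

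As $t$, $Q$ and $k$ are arbitrary, we obtain the joint convergence
$$S_n=\sum_iy_{ni}\Rightarrow\Delta,\qquad V_n=\sum_iy_{ni}y_{ni}'\Rightarrow\Gamma+\sum_{y\in\mathcal P}yy',\qquad\sum_i\delta_{y_{ni}}\Rightarrow\mathcal P,$$
the last in the vague topology on $\mathbb R^l\setminus\{0\}$.

**The product.** By Skorokhod's theorem, assume that these convergences hold almost surely. Let $F_2(x)=(1+x)_+e^{-x+x^2/2}$, so that $\log F_2(x)=O(|x|^3)$ near zero. Then
$$\prod_i(1+h\cdot y_{ni})_+=e^{h\cdot S_n-h'V_nh/2}\prod_iF_2(h\cdot y_{ni}).$$
For bounded $h$, the points with $|y_{ni}|\le\varepsilon$ contribute a factor $\exp O(\varepsilon\operatorname{tr}V_n)$ to the last product. The other points are bounded by $(\operatorname{tr}V_n)^{1/2}$. They converge to the corresponding points of $\mathcal P$ whenever no point of $\mathcal P$ has norm $\varepsilon$. Letting $\varepsilon\to0$ gives (2). ∎

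**Lemma 4.** *Fix a cube $O$ and a closed set $\Theta_*\subset O$ on which $\int g_\theta(u,v)\,dv=0$. Put $\Lambda_n(\theta)=\prod_i(1+g_\theta(X_i)/p(X_i))_+$.*

1. *On $\Theta_*$ we have $\Lambda_n(\theta)=\tilde Z_n(h_n(\theta),\theta)$, for a random field $\tilde Z_n$ whose supremum and Lipschitz constant on $\{|h|\le R\}\times O$ are $O_P(1)$ for each $R$.*
2. *We have*
$$\lim_{R\to\infty}\limsup_nP\Big(\exists\,\theta\in\Theta_*:\ |h_n(\theta)|\ge R,\ \Lambda_n(\theta)>e^{-|h_n(\theta)|}\Big)=0 .$$

*Proof.* **Part 1.** Let $y_{ni}(\theta)$ be the vector with entries $r_{n\beta}\sigma_\beta(\theta,X_i)\psi_\beta(X_i)/p(X_i)$. Put
$$S_n(\theta)=\sum_i\big\{y_{ni}(\theta)-E(y_{ni}(\theta)\mid U_{i-1})\big\}.$$
Each $\theta$-derivative of $y_{ni}$ is bounded by a constant times $e_n(X_i)$. Split the summands according to whether $e_n(X_i)\le1$. Bound the first martingale in $L^2$ and the second in $L^1$. By (10), each derivative of $S_n(\theta)$ is bounded in $L^1$, uniformly in $n$ and $\theta$. Sobolev's inequality on $O$ then gives $\|S_n\|_{C^1(O)}=O_P(1)$.

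Let $F_1(x)=(1+x)_+e^{-x}$ and define
$$\tilde Z_n(h,\theta)=e^{h\cdot S_n(\theta)}\prod_iF_1(h\cdot y_{ni}(\theta)).$$
For $\theta\in\Theta_*$, the variables $x_i=g_\theta(X_i)/p(X_i)=h_n(\theta)\cdot y_{ni}(\theta)$ have conditional mean zero. Hence $\sum_ix_i=h_n(\theta)\cdot S_n(\theta)$, which gives the stated identity.

We have $0\le F_1\le1$ and $|F_1(x)-F_1(x')|\le3\max(|x|,|x'|)\,|x-x'|$. So the product in $\tilde Z_n$ has Lipschitz constant at most $C_R\sum_ie_n(X_i)^2=O_P(1)$.

**Part 2.** Let $\kappa_0(x)=\min(x^2,1)$. Suppose $|h_n(\theta)|\ge R$ and put $t=R/|h_n(\theta)|\le1$. We have $\log(1+x)_+\le x-\kappa(x)/4$ and $\kappa(x)\ge\kappa_0(tx)/t$. Therefore
$$\log\Lambda_n(\theta)\le|h_n(\theta)|\Big(\|S_n\|_\infty-\frac1{4R}\sum_i\kappa_0(tx_i)\Big).\tag{14}$$
We show that the last sum is at least a constant times $R^{\alpha_0}$, uniformly in $\theta$.

First we bound its mean. Some coordinate of $th_n(\theta)$ has size of order $R$. Lemma 2(3) and (9) give, for large $R$,
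$$n\Phi(tg_\theta)\gtrsim R^{\alpha_0},\qquad\Phi(tg_\theta/M)\le CM^{-\alpha_0}\Phi(tg_\theta).$$
Also $\kappa(x)\le M\kappa_0(x)+M\kappa(x/M)$. Choose $M$ with $CM^{1-\alpha_0}\le\frac12$. We obtain
$$n\mathbb E_*\kappa_0(tg_\theta/p)\ge8c_0R^{\alpha_0},$$
where $c_0>0$ does not depend on $n$, $R$ or $\theta$.

Next let $b(u)=E(\kappa_0(tx_1)\mid U_0=u)$. For fixed $R$, (10) and (11) give $\|b\|_\infty\to0$ and $n\int b\varrho=O(1)$, uniformly in $\theta$. By Lemma 1, $\sum_ib(U_{i-1})\ge4c_0R^{\alpha_0}$ with probability tending to one. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$E\exp\sum_i\big\{\tfrac12b(U_{i-1})-\kappa_0(tx_i)\big\}\le1 .$$
Hence, for each $\theta$ and with a uniform error term,
$$P\Big(\sum_i\kappa_0(tx_i)\le c_0R^{\alpha_0}\Big)\le e^{-c_0R^{\alpha_0}}+o(1).$$

Finally, the pairs $(th_n(\theta),\theta)$ form a deterministic subset of $\{|h|=R\}\times O$. Choose in it an $R^{-2}$-net with at most $R^C$ points. Passing to a nearest net point changes $\sum_i\kappa_0(tx_i)$ by at most $C\sum_ie_n(X_i)^2$, which is $O_P(1)$ and does not depend on $R$.

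By a union bound, the sum is at least $c_0R^{\alpha_0}/2$ for all $\theta$ at once, with probability tending to one as $n\to\infty$ and then $R\to\infty$. Since $\alpha_0>1$, the claim follows from (14). ∎

### 6.2 Proof of Theorem 3.1

On $\Theta$ we have $\Lambda_n=L_n/L_n(\theta_0)$, so $\Lambda_n(\hat\theta_n)\ge1$. By Lemma 4(2), $|h_n(\hat\theta_n)|=O_P(1)$. Then (10) and (11) give $nH^2(\hat\theta_n)=O_P(1)$.

For each cube $O$, let
$$\mathcal T_n=\{(h_n(\theta),\theta):\theta\in\Theta\cap O\}.$$
The distance from a fixed point to $\mathcal T_n$ is definable in $n$, so it has a limit in $[0,\infty]$. Let $\mathcal T$ be the closed set where this limit is zero. Then $\mathcal T_n\to\mathcal T$. We use the same letters for the disjoint unions over the cubes. In the same way, $\Theta'$ defines sets $\mathcal T_n'\to\mathcal T'\subset\mathcal T$.

Take $\tau_1,\dots,\tau_l\in\mathcal T$. By definable selection of nearest points, there are definable curves $\theta_{nj}\in\Theta$ with $(h_n(\theta_{nj}),\theta_{nj})\to\tau_j$. By (11), Lemma 3 applies to $G_n=(g_{\theta_{n1}},\dots,g_{\theta_{nl}})$. Evaluating its product at the coordinate vectors shows that $(\Lambda_n(\theta_{nj}))_{j\le l}$ converges in distribution. The limit depends only on $(\Gamma,\nu)$, and so not on the initial density.

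By Lemma 4(1), $(\tilde Z_n(\tau_j))_{j\le l}$ has the same limit, and the fields $\tilde Z_n$ are tight. So they converge in distribution on $\mathcal T$, uniformly on compact sets, to a continuous field $\tilde Z$.

Put $\mathcal T^R=\mathcal T\cap\{|h|\le R\}$. Set convergence and Lemma 4(1) give
$$\max_{\mathcal T_n\cap\{|h|\le R\}}\tilde Z_n-o_P(1)\ \le\ \max_{\mathcal T^R}\tilde Z_n\ \le\ \max_\Theta\Lambda_n+o_P(1).$$
By Lemma 4(2), the two outer maxima coincide with probability tending to one as $n\to\infty$ and then $R\to\infty$. The same holds for $\Theta'$. Therefore
$$\Big(\max_\Theta\Lambda_n,\ \max_{\Theta'}\Lambda_n\Big)\Rightarrow\Big(\sup_{\mathcal T}\tilde Z,\ \sup_{\mathcal T'}\tilde Z\Big).$$
Both maxima on the left are at least one, and they are tight by Lemma 4. So both limits lie in $[1,\infty)$, and $W_n$ converges. ∎

### 6.3 Proof of Theorem 3.2

Translate so that $\theta_0=0$, and apply Lemma 2 at this point. The $a_\beta$ are linear forms. By homogeneity, Lemma 2(3) holds for all $\theta\in\mathbb R^s$.

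**Types and bases.** By Lemma 2, a nonzero $g_\theta$ has the type of the $\psi_\beta$ with the smallest scale among those with $a_\beta(\theta)\ne0$. The sets $\{g:\Phi(tg)=O(t^\alpha\log^m(1/t))\}$ form a chain of subspaces. Extending a basis successively along this chain gives an adapted basis. This proves part 1.

In any adapted basis,
$$|h_n(\theta)|\asymp|A_n^{-1}\theta|\quad\text{uniformly in $\theta$ and large $n$}.\tag{15}$$
Indeed, $a_\beta$ vanishes on $g_j$ unless $r_{n\beta}\ge r_{nj}$ for large $n$, which gives the upper bound.

For the lower bound, treat the groups of basis elements in increasing order of scale. Consider the group with scale $r_n$. The forms $a_\beta$ with this scale separate the points of its span, because the basis is adapted. They vanish on later groups. By induction, earlier groups contribute $O(r_n|h_n(\theta)|)$ to them. So the coordinates of $\theta$ in this group are $O(r_n|h_n(\theta)|)$, which proves (15).

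**The limit.** By (11) and (15), Lemma 3 applies to $G_n=A_ng$. This gives part 2, with (6) a case of (12). By (15) and Lemma 2(3), the quantity (6) is positive for every $h\ne0$.

For $t>0$ we have $A_{tn}A_n^{-1}\to t^{-B}$. Compare (12) at $n$ and at $tn$, first for smooth $f$ with compact support away from zero, and then for $f=y'Qy/(1+|y|)$. This shows that the image of $\nu$ under $t^B$ is $t\nu$, and that $t^B\Gamma t^B=t\Gamma$.

If $\alpha_j<2$, the second identity forces $\Gamma_{jj}=0$. If $\alpha_j=2$, the first gives $\nu(|y_j|>x)=Cx^{-2}$, and (13) forces $C=0$. Together with the positivity of (6), this proves part 3.

**The estimator.** The process $t^B\mathcal P$ has intensity $t\nu$. As $t\to\infty$, its points span the coordinates with $\alpha_j<2$ with probability tending to one. This event does not depend on $t$, so it has probability one. Hence $\log Z$ is strictly concave where it is finite.

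Apply Lemma 4(2) with $\Theta_*=O$. With (15) and part 2, it shows that almost surely $\max_{|h|=R}Z\le\frac12$ for some $R$. Pass to versions for which $Z_n\to Z$ almost surely on compact sets. These functions are log-concave and equal one at zero. So, for large $n$,
$$\max\{Z_n(h),Z(h)\}\le(3/4)^{|h|/R}\qquad(|h|\ge R).$$
Thus $Z_n\to Z$ uniformly on $\mathbb R^s$.

As in Section 6.2, (O) gives $T_n\to T$. The set $T$ is closed and convex, and contains zero. So $Z$ has a unique maximizer on $T$. The maximizers of $Z_n$ on $T_n$ are bounded, and each of their limit points maximizes $Z$ on $T$. This proves part 4. ∎

### 6.4 Proof of Proposition 3.3

The set $T_n$ is convex and contains zero. Hence
$$|a\cdot(\hat\theta_n-\theta_0)|\le\omega_n\max\{1,|A_n^{-1}(\hat\theta_n-\theta_0)|\}=O_P(\omega_n).$$
The assertion on coordinates follows from $T_n\to T$.

For the lower bound, pass to a subsequence along which $h_n\to h$. We have $1+h_n\cdot y\ge0$ on the support of $\nu_n$, so $1+h\cdot y\ge0$ on the support of $\nu$.

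The variable $Z(h)$ is a product of three independent factors with mean one. The first is Gaussian. The second comes from the points with $|y|>1$, where $\nu$ has finite mass and finite first moment. The third comes from the remaining points, and is the limit of an $L^2$-bounded martingale. So $EZ(h)=1$.

By Le Cam's first lemma, the laws under $\theta_0+A_nh_n$ are contiguous to those under $\theta_0$. An estimator within $o_P(\omega_n)$ of $a\cdot\theta_0$ under $\theta_0$ therefore stays so under $\theta_0+A_nh_n$. There its target is at distance $\omega_n$ from $a\cdot\theta_0$.

For part 2, we may assume that $\theta_0$ is the left endpoint. By strict concavity, $\hat\theta_n=\theta_0$ exactly when $\sum_ig(X_i)/p(X_i)\le0$. By Lemma 3, this sum, multiplied by $r_{n1}$, converges to $\Delta$. If $\alpha_1=2$, then $\Delta$ is centered normal. Otherwise $\nu$ is carried by $(0,\infty)$, because $g/p$ is bounded below. Then $\Delta$ is a centered stable variable with only positive jumps. In both cases its law is continuous and $P(\Delta\le0)=1/\alpha_1$ (Zolotarev 1986). ∎

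### 6.5 Proof of Proposition 4.1

**A local computation.** Near an isolated zero of $c$, take affine coordinates that are centered there and range over a union of quadrants. Let $\delta_\varepsilon x=(\varepsilon^{w_1}x_1,\varepsilon^{w_2}x_2)$ with $w_1,w_2>0$. Suppose that, locally uniformly as $\varepsilon\to0$:

- $\varepsilon^{-1}c(\delta_\varepsilon x)$ has a limit that is positive for $x\ne0$;
- $\varepsilon^{-\omega}g(\delta_\varepsilon x)$ has a limit that is not identically zero.

The shell $\varepsilon/2<|x_1|^{1/w_1}+|x_2|^{1/w_2}\le\varepsilon$ then contributes a term of order $\varepsilon^{1+w_1+w_2}\kappa(t\varepsilon^{\omega-1})$ to $\Phi(tg)$. Summing over dyadic $\varepsilon$ shows that the neighborhood contributes the index
$$\frac{1+w_1+w_2}{(1-\omega)_+}.\tag{16}$$
Away from the zeros the contribution is of order $t^2$. When there are finitely many zeros, the index of $g$ is thus the minimum of (16) over them.

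**Sine copulas.** Extend (3) evenly to $[-1,1]^2$. The angles $\pi(u-v)$ and $\pi(u+v)$ are then uniform on the torus. The zeros of $c$ are the pairs $(a,b)$ of zeros of $f$.

At such a pair, $w=(1/k_a,1/k_b)$ and $\omega\ge\min(j_a/k_a,j_b/k_b)$, with equality unless $q(a)=-q(b)\ne0$. So (16) is never smaller than the stated $\gamma$.

Let $a$ attain the stated minimum, and choose $b$ with $k_b=k^*$. The pair $(a,b)$ gives at most $\gamma$, except in the case of cancellation. In that case $j_a=j_b=0$, and the pair $(b,b)$ gives $1+2/k^*\le\gamma$.

**Legendre copulas.** By (4), $c>0$ in the open square. Up to the symmetries $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$, its zeros are the points $(a,1)$ with $f(a)=0$.

If $|a|<1$, put $x=a+\rho x_1$ and $y=1-\rho^2x_2$. The argument of $f$ in (4) becomes
$$a+\rho\Big(x_1+\sqrt{2(1-a^2)x_2}\,\cos t\Big)+O(\rho^2).$$
Since $k_a$ is even, $\rho^{-k_a}c$ has a limit that is positive away from the origin. Formula (4) also expresses $g$ through $q$. So $\rho^{-j_a}g$ has a limit, which is not identically zero on the line $x_2=0$. Thus (16) applies with $w=(1/k_a,2/k_a)$ and $\omega=j_a/k_a$.

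If $a=\pm1$, put $x=a(1-\rho x_1)$ and $y=1-\rho x_2$. The argument becomes
$$a-a\rho\big(x_1+x_2-2a\sqrt{x_1x_2}\cos t\big)+O(\rho^2).$$
The same reasoning gives $w=(1/k_a,1/k_a)$ and $\omega=j_a/k_a$. ∎

### 6.6 Proof of Proposition 4.2

**Part 1.** Here $f=2\lambda_1(1+\cos t)+2|\lambda_2|(1-\cos2t)$. Its only zero is $\pi$, and $f''(\pi)=1-6\lambda_2$. Let $g_1$ and $g_2$ be the directions $(1,0)$ and $(1,1)$. By Proposition 4.1 their types are $(2,1)$ and $(2,0)$, so they form an adapted basis. The first coordinate is the increment of $\lambda_1-\lambda_2$. We have $\nu=0$ and $T=\{h_1\le0\}$.

The density vanishes at the corners $(0,1)$ and $(1,0)$. At distance $\rho$ from either, $c\sim\pi^2f''(\pi)\rho^2/2$ and $g_1\to-2$. Integration in polar coordinates gives
$$\Phi(tg_1)\sim\frac{4}{\pi f''(\pi)}\,t^2\log(1/t).$$
By (6), $\Gamma_{11}=2/(\pi f''(\pi))$. Since $|g_2|\le Cc$ and $nr_{n1}r_{n2}\to0$, we have $\Gamma_{12}=0$. Maximizing the Gaussian likelihood over $T$ gives both limits.

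**Part 2.** The zeros of $f$ are $\pm\pi/2$. They have order $k$, and the direction vanishes there to order $j$. Proposition 4.1 gives $\gamma=(k+2)/(k-j)=M/N$. Since $T=[0,\infty)$, the claims follow from Proposition 3.3.

**Part 3.** Here $c=1+\cos\xi$, and no nonzero direction vanishes identically on the line $\xi=\pi$. The strip where $c\asymp\varepsilon$ contributes a term of order $\varepsilon^{3/2}\kappa(t/\varepsilon)$ to $\Phi(tg)$. So every nonzero direction has type $(3/2,0)$, which gives $A_n=\operatorname{diag}(n^{-2/3},n^{-2/3})$ and $\Gamma=0$.

Put $\xi=\pi+n^{-1/3}x$. Uniformly for bounded $x$, the measure $nc\,d\xi\,d\eta/(4\pi^2)$ tends to $x^2\,dx\,d\eta/(8\pi^2)$. For $x\neq 0$, the normalized score tends to $-2x^{-2}(1-\cos\eta,1+\cos\eta)$. It is $O(x^{-2})$ uniformly in $n$, so large $|x|$ does not affect the vague limit. This identifies $\nu$, and Theorem 3.2 completes the proof. ∎
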